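# Minimax Rates for High Dimensional Dynamic Covariance Matrices with Homogeneous Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Large conditional covariance matrices can be estimated accurately when many assets share the same dynamics. Ke, Lian and Zhang (2020) showed this for a factor model with single index loadings, GARCH errors and a bounded number of unknown groups. Their theorem requires the dimension $p$ to be smaller than the sample size $n$, and the groups to be far enough apart to be recovered exactly. In this paper, we allow $p\le e^{c_0n}$ and any separation $\Delta\in[0,1/4]$. We construct an estimator whose squared entropy loss is, in probability, at most of order

$$\min\{(pn)^{-4/5},\,p^{-1}\}+p^{-1}n^{-4/(4+q)}+n^{-1}e^{-cn\Delta^2},$$

where $q$ is the number of factors. We also prove a lower bound which matches this rate up to the value of $c$. We assume twice differentiable loadings and conditional factor moments, bounded, nondegenerate and geometrically mixing factors, and weakly correlated errors with four moments. When $n^4/\log^{11}n<p<n^4$, the factors are also assumed uniformly ergodic. For separated groups, it follows that the risks of all portfolios can be estimated simultaneously with vanishing relative error if and only if $p=o(n^4)$. The estimator uses $\Delta$ and the constants in the assumptions, and involves exhaustive search.

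## 1 Introduction

### 1.1 Motivation

The risk of a portfolio over the next period is determined by the conditional covariance matrix of the returns. When there are many assets, some structure is needed to estimate this matrix. Fan et al. (2008) used observable factors with constant loadings. Guo et al. (2017) let the loadings depend on an index of the lagged factors and modelled the errors by GARCH processes. See Yang et al. (2023), Li (2024) and Li et al. (2025) for other structures and further references.

Another way to reduce the number of unknowns is to let individuals share parameters within unknown groups. Relevant work includes Bonhomme and Manresa (2015), Ke et al. (2015) and Lian et al. (2017). Dzemski and Okui (2020) showed, for group specific intercepts, that pooling can be effective even when some individuals are misclassified.

The work closest to this paper is Ke, Lian and Zhang (2020), henceforth KLZ, which combines the two approaches. Their Theorem 2 bounds the squared entropy loss of their estimator, with probability tending to one, by a multiple of

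$$p(pn)^{-8/5}\log^2n+(pn)^{-4/5}\log n+p^{-1}n^{-4/(4+q)}\log n. \tag{1.1}$$

To our knowledge, this is the best available bound for the model. It leaves three problems open.

1. It requires $p\asymp n^b$ with $b<\min(d/2-1,1)$, where the errors have $2d>4$ moments. The case $p\ge n$ is therefore excluded, however light the tails are.
2. Its proof recovers the groups exactly, so it says nothing about groups which are close to each other.
3. There is no matching lower bound.

We address all three, under conditions which are compared with those of KLZ in Remark 3. The logarithms and the first term of (1.1) can be removed, and four moments suffice for exponentially large $p$. Not knowing the groups costs an additional term which decays exponentially in $n\Delta^2$. The rate also changes form at $p\asymp n^4$. This transition is related to the one found by Cai and Yuan (2011) for curves observed on a common design.

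### 1.2 The models

We observe factors $X_0,\dots,X_n\in\mathbb R^q$ and responses $Y_t=(y_{1t},\dots,y_{pt})^T$, $t=1,\dots,n$, from processes indexed by $t\in\mathbb Z$. With $Z_t=(X_{t-1},X_t)$, the model is

$$y_{it}=f_i(Z_t)+\epsilon_{it},\qquad f_i(x,x')=a_{i,0}(x^T\beta_i)+x'^T\mathbf a_i(x^T\beta_i), \tag{1.2}$$

where $\mathbf a_i=(a_{i,1},\dots,a_{i,q})^T$, and

$$\epsilon_{it}=\sigma_{it}\nu_{it},\qquad \sigma_{it}^2=\alpha_{i,0}+\sum_{j=1}^m\alpha_{i,j}\epsilon_{i,t-j}^2+\sum_{j=1}^s\gamma_{i,j}\sigma_{i,t-j}^2. \tag{1.3}$$

The integers $q,m,s\ge1$ are fixed, and $\vartheta_i$ denotes the vector of coefficients in (1.3).

The homogeneous structure is that the $f_i$s take at most $G$ different values, and so do the $\vartheta_i$s, where $G$ is fixed. The coordinatewise structure of KLZ is a special case, since boundedly many values for each coordinate give boundedly many combinations. We measure distances between regression functions by

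$$d(f,f')=E|f(Z_t)-f'(Z_t)|.$$

Let $\mathcal F_t=\sigma(X_l,\epsilon_{il}:l\le t,\ i\le p)$ and $\Sigma_x(x)=\operatorname{cov}(X_t\mid X_{t-1}=x)$. Our target is

$$\Sigma=\operatorname{cov}(Y_{n+1}\mid\mathcal F_n)=\mathbf A\Sigma_x(X_n)\mathbf A^T+\Sigma_0, \tag{1.4}$$

where $\mathbf A$ has rows $\mathbf a_i(X_n^T\beta_i)^T$ and $\Sigma_0=\operatorname{diag}(\sigma^2_{i,n+1})$.

**Remark 1.** Nothing is assumed about the sizes of the groups. The indices $\beta_i$ need not be identifiable either, because (1.4) depends on them only through the $f_i$s.

## 2 Estimation procedure

Let $\Delta\in[0,1/4]$ be a lower bound for the distance between different groups. Taking $\Delta=0$ imposes no separation. Put

$$K=(pn)^{1/5},\quad \omega=(p/n^4)^{1/10},\quad \delta=\max\{\Delta,n^{-1/2},K^{-2}\},$$

$$\Lambda=C_1(\delta^{-1/2}+\log n),\qquad \Psi=\min(\omega^2,1)+pn^{-1}e^{-c_*n\Delta^2}.$$

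Note that $\omega^2=K/n=pK^{-4}$. The constants $C_1$ and $c_*$, and $L,\lambda,\kappa,\omega_0$ below, are chosen in Appendix B. We speak of Case I when $\Psi\le\omega_0^2$, and of Case II otherwise. The estimator is

$$\widehat\Sigma=\begin{cases}\widehat{\mathbf A}\widehat\Sigma_x\widehat{\mathbf A}^T+\widehat\Sigma_0&\text{in Case I},\\ \widehat\Sigma_0&\text{in Case II}.\end{cases} \tag{2.1}$$

Let $N=\lfloor n/6\rfloor$. Divide $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_6$, the first five of length $N$, and put $I=B_3\cup B_4$.

We write $\operatorname{av}$ for an average, and set $\bar y_{S,t}=\operatorname{av}_{i\in S}y_{it}$, $\bar f_S=\operatorname{av}_{i\in S}f_i$ and $\psi(x)=\max\{-1,\min(x,1)\}$. An $\varepsilon$-net of a set is a smallest subset which approximates every element within $\varepsilon$. For functions, the approximation is in the supremum norm. Ties are broken by a fixed rule, and an empty maximum is zero.

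### 2.1 Homogeneity pursuit

We use the following rule twice. Its inputs are a finite set $\mathcal N$, a pseudometric $D$, a threshold $\delta'$ and a family of tests. Given $u,v\in\mathcal N$ and a set $S$ of individuals, the test declares one of $u,v$ the *winner* on $S$.

For $D(u,v)\ge\delta'$, put
$$k(u,v)=\lceil\Lambda/\{nD^2(u,v)\}\rceil.$$
We say that $v$ *beats* $u$ on a set $T$ if $|T|\ge k(u,v)$ and $v$ wins on at least half of the subsets of $T$ of size $k(u,v)$. For $\mathbf u=(u_1,\dots,u_p)\in\mathcal N^p$, define

$$Q(\mathbf u)=\max\{|T|D^2(u,v):\ u_i=u\text{ for all }i\in T,\ D(u,v)\ge\delta',\ v\text{ beats }u\text{ on }T\}.$$

The rule returns a minimiser $\widehat{\mathbf u}$ of $Q$ among vectors with at most $G$ different entries. The sets on which $\widehat u_i$ is constant are called *cells*.

### 2.2 Estimation of the $f_i$s

Let $\mathcal M$ be the class of convex combinations of $G$ functions of the form (1.2) which satisfy (C3) in Appendix A. They are defined for $\|x\|,\|x'\|\le M$, with $M$ as in (C1), and are bounded by a constant $M'$.

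The *mean test* between $u,v\in\mathcal M$, on a set $S$ and a time interval $B$, uses

$$w_t=\psi\{|S|^{1/2}(u-v)(Z_t)\},\qquad H_S(u,v)=\sum_{t\in B}w_t^2.$$

Starting from the left, cut $B$ into successive shortest intervals on which $\sum w_t^2\ge L$, and discard the remainder. An interval votes for $u$ if its sum of
$$w_t\{\bar y_{S,t}-(u+v)(Z_t)/2\}$$
is positive, and for $v$ if it is negative. The function with more votes wins.

*Stage 1 (Grouping).* Apply Section 2.1 to a $\kappa^2\delta$-net $\mathcal N_1$ of $\mathcal M$, with threshold $\kappa\delta$, the mean tests on $B_1$, and $D=d_1$. Here
$$d_j(u,v)=\operatorname{av}_{t\in B_j}|u-v|(Z_t).$$
Denote the output by $\widehat u_i$, and the cell containing $i$ by $S(i)$.

*Stage 2 (Pooling).* In Case I, let $\mathcal N_2$ be a $K^{-2}$-net of $\mathcal M$. For each cell $S$, using the mean tests on $I$, set

$$\widehat f_S=\arg\min_{u\in\mathcal N_2}\max\{H_S(u,v):v\in\mathcal N_2\text{ wins against }u\text{ on }S\}.$$

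The $i$th row of $\widehat{\mathbf A}$ is the slope of the affine function $\widehat f_{S(i)}(X_n,\cdot)$. To obtain a fitted value $\widehat y_{S,t}$, project $\widehat f_S(Z_t)$ onto the interval with endpoints $\bar y_{S,t}\pm\omega^{-1}|S|^{-1/2}$, and then onto $[-M',M']$.

In Case II, $\widehat y_{S,t}$ is the projection of $\bar y_{S,t}$ onto $[-M',M']$.

### 2.3 Estimation of $\Sigma_x(\cdot)$

Let $\mathcal N_x$ be an $n^{-2/(4+q)}$-net of the smoothness class in (C2). Regress each entry of $X_t$ and of $X_tX_t^T$ on $X_{t-1}$, for $t\in I$, by least squares over $\mathcal N_x$. Evaluate the fits at $X_n$ and form the corresponding covariance matrix. Setting its negative eigenvalues to zero gives $\widehat\Sigma_x$.

### 2.4 Estimation of $\Sigma_0$

For $\vartheta$ in the parameter space $\Omega$, let

$$\mathcal A(z)=\sum_{j=1}^m\alpha_jz^j,\quad \mathcal B(z)=1-\sum_{j=1}^s\gamma_jz^j,\quad g_0=\frac{\alpha_0}{\mathcal B(1)},\quad \sum_{j\ge1}g_jz^j=\frac{\mathcal A(z)}{\mathcal B(z)}.$$

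Fix $\varrho\in(0,1)$ with $\sup_\Omega\sum_j\gamma_j\varrho^{-2j}<1$, and put $b(\vartheta)=(\varrho^{-j}g_j)_{j\ge0}\in\ell^2$. For a real sequence $e$, define

$$W_t(e)=1+\sum_{j\ge1}\varrho^je_{t-j}^2,\quad \Phi_t(e)=\frac{(1,\varrho e_{t-1}^2,\varrho^2e_{t-2}^2,\dots)}{W_t(e)},\quad U_t(e)=\frac{e_t^2}{W_t(e)}.$$

We write $W_{it},\Phi_{it},U_{it}$ when $e=\epsilon_i$. Then $\|\Phi_{it}\|\le1$ and $\sigma_{it}^2=W_{it}\langle b(\vartheta_i),\Phi_{it}\rangle$, so that

$$U_{it}=\langle b(\vartheta_i),\Phi_{it}\rangle+(\nu_{it}^2-1)\sigma_{it}^2/W_{it}. \tag{2.2}$$

*Stage 3 (Grouping).* Let $\widetilde\epsilon_{it}=y_{it}-\widehat u_i(Z_t)$ for $t\ge1$, and $\widetilde\epsilon_{it}=0$ for $t\le0$. For $u,v\in\Omega$ and a set $S$, put

$$\Theta_t=\sum_{i\in S}\langle b(u)-b(v),\Phi_t(\widetilde\epsilon_i)\rangle\Big\{U_t(\widetilde\epsilon_i)-\tfrac12\langle b(u)+b(v),\Phi_t(\widetilde\epsilon_i)\rangle\Big\}.$$

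Let $u$ win if $\sum_{t\in B_2}\psi(\lambda\Theta_t)$ is positive, and $v$ if it is negative. Apply Section 2.1 with these tests to a $\kappa\delta$-net $\mathcal N_3$ of $\Omega$, using the Euclidean distance and threshold $\delta/8$.

*Stage 4 (Pooling).* Let $\widehat\epsilon_{it}=y_{it}-\widehat y_{S(i),t}$ on $I$, and zero before $I$. For all individuals $i$ in a cell $S'$ of Stage 3, take $\widehat\vartheta_i$ to be the minimiser over $\Omega$ of

$$\sum_{j\in S'}\sum_{t\in B_4}\{U_t(\widehat\epsilon_j)-\langle b(\vartheta),\Phi_t(\widehat\epsilon_j)\rangle\}^2.$$

Finally, let $\check\epsilon_{it}=y_{it}-\widehat y_{S(i),t}$ on $B_6$, and zero before $B_6$. The matrix $\widehat\Sigma_0$ is diagonal with entries

$$\widehat\sigma_i^2=W_{n+1}(\check\epsilon_i)\langle b(\widehat\vartheta_i),\Phi_{n+1}(\check\epsilon_i)\rangle.$$

**Remark 2.** Several ingredients are borrowed. Building estimators from tests on a net goes back to Le Cam, and we follow Birgé (2006). Voting over time intervals is a median of means device, as in Lugosi and Mendelson (2020), and voting over all subsets of a given size is related to Minsker (2022). The truncation in Stage 3 follows Catoni (2012), and the division by $W_{it}$ is self-weighting in the sense of Ling (2007). The rule of Section 2.1 combines these ideas so that concentration is needed only over time, and never across individuals.

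## 3 Asymptotic properties

As in KLZ, accuracy is measured by the entropy loss norm

$$\|\widehat\Sigma-\Sigma\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}\|_F.$$

Let $\mathcal P=\mathcal P(n,p,\Delta)$ be the class of models satisfying (C1)–(C6) in Appendix A, and put

$$r(c)=\min\{(pn)^{-4/5},p^{-1}\}+p^{-1}n^{-4/(4+q)}+n^{-1}e^{-cn\Delta^2}.$$

**Theorem 1 (Upper bound).** *There are $c_0,c_*>0$ with the following property. For every $\eta>0$, one can choose $\omega_0$, $C$ and $n_0$ such that the estimator (2.1) satisfies*

$$\sup_{P\in\mathcal P}P\{\|\widehat\Sigma-\Sigma\|_\Sigma^2>Cr(c_*)\}\le\eta$$

*for all $n\ge n_0$, $1\le p\le e^{c_0n}$ and $0\le\Delta\le1/4$. Along sequences in this range with $p=o(n^4)$ or $p\ge n^4$, the constant $\omega_0$ need not depend on $\eta$, and the loss is $O_P\{r(c_*)\}$ uniformly over $\mathcal P$.*

The lower bound also covers the largest relative error in the variance of a portfolio,

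$$\mathcal R(\widehat\Sigma)=\sup_{\mathbf w\ne0}\Big|\frac{\mathbf w^T\widehat\Sigma\mathbf w}{\mathbf w^T\Sigma\mathbf w}-1\Big|\le p^{1/2}\|\widehat\Sigma-\Sigma\|_\Sigma. \tag{3.1}$$

**Theorem 2 (Lower bound).** *Suppose that $G\ge2$, that $\Omega$ contains a point at which the Gaussian GARCH process has a finite fourth moment, and that the constant $M$ in Appendix A is large enough. There are $c,C^*>0$ and $n_0$ such that, for all $n,p\ge n_0$, all $0\le\Delta\le1/4$ and every estimator $\widetilde\Sigma$,*

$$\sup_{P\in\mathcal P}P\{\|\widetilde\Sigma-\Sigma\|_\Sigma^2\ge c\,r(C^*)\}\ge\tfrac18,$$

$$\sup_{P\in\mathcal P}P\big[\mathcal R(\widetilde\Sigma)^2\ge c\{\min(\omega^2,1)+n^{-4/(4+q)}\}\big]\ge\tfrac18.$$

Suppose first that $n\Delta^2\ge c_*^{-1}\log p$. The last term of $r(c_*)$ is then at most $(pn)^{-1}$, and the theorems give the minimax rate up to a constant factor:

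$$(pn)^{-4/5}+p^{-1}n^{-4/(4+q)}\quad\text{if }p\le n^4,\qquad\qquad p^{-1}\quad\text{if }p\ge n^4. \tag{3.2}$$

In the range of dimensions covered by KLZ, this is smaller than (1.1) by a factor $\log n$. For $p\ge n^4$, even a formal extension of (1.1) would exceed it by a factor of at least $(p/n^4)^{2/5}$. In that range a diagonal estimator is optimal in rate. The loss gives weight $1/p$ to each factor direction, and no estimator is consistent in those directions.

Without any separation, the minimax rate is (3.2) plus $n^{-1}$. Separation is therefore unnecessary when $p\le n^{\max\{1/4,\,q/(4+q)\}}$. On the other hand, when $p\ge n$, Theorem 2 shows that (3.2) is unattainable if $n\Delta^2$ is at most a small multiple of $\log p$. So $(\log p/n)^{1/2}$ is the exact order of separation needed in that case.

## 4 Portfolio allocation

When weights are chosen from the data, an estimate of risk has to be accurate for all portfolios at once. The next result says when this is possible.

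**Corollary 1.** *Under the assumptions of Theorem 2, let $p\to\infty$, $\log p=o(n)$ and $c_*^{-1}\log p\le n\Delta^2\le n/16$. There is an estimator with $\mathcal R\to0$ in probability, uniformly over $\mathcal P$, if and only if $p=o(n^4)$. In that case,*

$$\mathcal R(\widehat\Sigma)=O_P\{(p/n^4)^{1/10}+n^{-2/(4+q)}\},$$

*and this rate is optimal.*

*Proof.* Sufficiency and the rate follow from Theorem 1 and (3.1). Necessity and optimality follow from the second inequality of Theorem 2. ∎

In particular, let $\widehat{\mathbf w}$ minimise $\mathbf w^T\widehat\Sigma\mathbf w$ over any set $\mathcal W$ of admissible portfolios. When $\mathcal R=\mathcal R(\widehat\Sigma)<1$, two applications of the definition of $\mathcal R$ give

$$\widehat{\mathbf w}^T\Sigma\widehat{\mathbf w}\le\frac{1+\mathcal R}{1-\mathcal R}\inf_{\mathbf w\in\mathcal W}\mathbf w^T\Sigma\mathbf w.$$

In the setting of Corollary 1 with $p=o(n^4)$, this portfolio therefore attains the minimum variance up to a factor $1+o_P(1)$, with no constraint on short positions.

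## 5 Conclusion

We have found the minimax rate for dynamic covariance matrices with a bounded number of groups, up to the constant in one exponent, for dimensions up to $e^{c_0n}$. The upper bound is for the estimator of Section 2, and we make no claim that the binary segmentation estimator of KLZ attains it. Attaining the rate in polynomial time, and with data driven tuning, remains open.

## Appendix A. Assumptions and notations

Fix $G$, $M>1$, $\rho_0\in(0,1)$ and a compact set $\Omega\subset(0,\infty)^{m+s+1}$. At every point of $\Omega$, we require that $\sum_j\gamma_j<1$ and that $\mathcal A$ and $\mathcal B$ have no common root.

**(C1)** $\{X_t\}$ is a stationary Markov chain, independent of the errors, with $\|X_t\|\le M$ and strong mixing coefficients $\alpha(l)\le M\rho_0^l$. If $n^4/\log^{11}n<p<n^4$, its $l$-step transition law from every state is also within total variation distance $M\rho_0^l$ of the stationary law.

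**(C2)** The entries of $E(X_t\mid X_{t-1}=x)$ and $E(X_tX_t^T\mid X_{t-1}=x)$ are restrictions of functions on $[-M,M]^q$ whose derivatives of orders $0,1,2$ are continuous and bounded by $M$. The eigenvalues of $\Sigma_x(x)$ are at least $1/M$.

**(C3)** $\|\beta_i\|=1$, and the derivatives of orders $0,1,2$ of each $a_{i,j}$ are continuous and bounded by $M$ on $[-M,M]$.

**(C4)** $\vartheta_i\in\Omega$, and $(\epsilon_{it},\sigma_{it})$ is the stationary nonanticipative solution of (1.3), with $E\sigma_{it}^4\le M$.

**(C5)** For each $i$, the $\nu_{it}$ are identically distributed, $\nu_{it}$ is independent of $\mathcal F_{t-1}$, and
$$\sup_xP(|\nu_{it}^2-x|\le1/M)\le1-1/M.$$
Given $\mathcal F_{t-1}$, the vector $(\nu_{it})_{i\le p}$ has mean zero and identity covariance matrix, and the covariance matrix of $(\nu_{it}^2)_{i\le p}$ has operator norm at most $M$.

**(C6)** There are at most $G$ different $f_i$s and at most $G$ different $\vartheta_i$s. All the distances $d(f_i,f_j)$ and $\|\vartheta_i-\vartheta_j\|$ belong to $\{0\}\cup[\Delta,\infty)$.

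**Remark 3.** We do not use the conditions of KLZ on the density and identification of the indices, on balanced groups, or on joint mixing of the errors. The two sets of conditions are nevertheless not nested.

- Our bounds are uniform, as a minimax statement requires. We state the lower bound on $\Sigma_x$ explicitly, and require the condition on common roots throughout $\Omega$.
- Condition (C5) replaces their conditions on the innovations and on weak cross-sectional dependence. It does not require independence across individuals.
- We measure separation between regression functions, whereas they measure it between coefficients.

The second sentence of (C1) is vacuous in their range of dimensions.

Below, $c$ and $C$ are positive constants depending only on $q,m,s,G,M,\rho_0,\Omega$, and $n$ is large. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole factor process. By (C1), condition (C5) also holds with $\mathcal G_{t-1}$ in place of $\mathcal F_{t-1}$. For a nonempty set $S$, write

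$$V_{S,t}=\operatorname{av}_{i\in S}W_{it},\qquad \xi_{S,t}=|S|^{-1/2}\sum_{i\in S}\epsilon_{it}.$$

We use two published results. First, the unit ball of $C^2$ on a $k$-dimensional cube has $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-k/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Discretising the indices and the convex weights as well, we see that an $\varepsilon$-net of $\mathcal M$ has log-cardinality at most $C\varepsilon^{-1/2}$.

Second, let $\zeta_t$ be stationary, centred and bounded by one, with strong mixing coefficients at most $e^{-cl}$. Put $v^2=\sum_{l\in\mathbb Z}|\operatorname{cov}(\zeta_0,\zeta_l)|$. Theorem 2 of Merlevède et al. (2009) gives, for $n\ge2$,

$$P\Big(\Big|\sum_{t=1}^n\zeta_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{nv^2+1+x\log^2n}\Big), \tag{A.1}$$

where $c'$ depends only on $c$.

## Appendix B. Proof of Theorem 1

The tuning constants are fixed in the order $L,\lambda,\kappa,C_1,c_*,\omega_0$. The constant $c_0$ is taken small enough that each of the finitely many terms of the form $pe^{-cn}$ below is exponentially small.

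### B.1 Preliminary lemmas

**Lemma 1.**

(a) *For $u,v\in\Omega$,*
$$|b_j(u)|\le C\varrho^j,\quad |b_j(u)-b_j(v)|\le C\varrho^j\|u-v\|,\quad \|b(u)-b(v)\|\ge c\|u-v\|.$$

(b) *We have $c\le\sigma_{it}^2\le CW_{it}$ and $EW_{it}^2\le C$. For some $\rho<1$ and all $t\ge l$,*
$$E(W_{it}\mid\mathcal G_{l-1})\le C(1+\rho^{t-l}W_{il}).$$

(c) *For a sequence $e$, put $R_{it}=\{\sum_{j\ge0}\varrho^j(e_{t-j}-\epsilon_{i,t-j})^2\}^{1/2}$. If $R_{it}\le C$, then*
$$|W_t(e)^{1/2}-W_{it}^{1/2}|\le R_{it},\quad \|\Phi_t(e)-\Phi_{it}\|\le4R_{it},\quad |U_t(e)-U_{it}|\le C(1+\nu_{it}^2)R_{it}.$$

*Proof.* (a) The polynomials $\mathcal B$ are bounded away from zero on $|z|\le\varrho^{-2}$, so Cauchy's estimates give the two upper bounds. For the lower bound, let $P_1=\mathcal A_u-\mathcal A_v$ and $P_2=\mathcal B_u-\mathcal B_v$. Then

$$P_1\mathcal B_u-P_2\mathcal A_u=\mathcal B_u\mathcal B_v\sum_{j\ge1}\{g_j(u)-g_j(v)\}z^j.$$

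Consider the left side as a linear map on pairs of polynomials which vanish at zero and have degrees at most $m$ and $s$. If its value is zero, then $\mathcal B_u$ divides $P_2$. Since $\mathcal B_u$ has degree $s$ and $\mathcal B_u(0)=1$, this forces $P_2=0$ and $P_1=0$. By compactness, the smallest singular value of the map is bounded below on $\Omega$. Hence the coefficients of $P_1,P_2$ are at most $C\|b(u)-b(v)\|$. The remaining coordinate is handled by $\alpha_0=g_0\mathcal B(1)$.

(b) The first assertions follow from (a), (C4) and (C5). Stationarity gives
$$1-\sum_{j\ge1}\alpha_{i,j}-\sum_{j\ge1}\gamma_{i,j}=\alpha_{i,0}/E\sigma_{it}^2\ge c.$$
For $t\ge l$, the sequence $E(\epsilon_{it}^2\mid\mathcal G_{l-1})=E(\sigma_{it}^2\mid\mathcal G_{l-1})$ thus satisfies a linear recursion with nonnegative coefficients summing to at most $1-c$. Its initial values are at most $CW_{il}$. It is therefore bounded by a constant plus a geometrically decaying multiple of $W_{il}$. Substitute this bound in
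$$W_{it}\le1+\sum_{j=1}^{t-l}\varrho^j\epsilon_{i,t-j}^2+\varrho^{t-l}W_{il}.$$

(c) The vector $(1,\varrho^{1/2}e_{t-1},\varrho e_{t-2},\dots)$ has norm $W_t(e)^{1/2}\ge1$, and is within $R_{it}$ of the same vector for $\epsilon_i$. The two normalised vectors are within $2R_{it}$, and squaring their coordinates gives the second bound. For the third, use $|\epsilon_{it}|W_{it}^{-1/2}\le C|\nu_{it}|$ and
$$|e_tW_t(e)^{-1/2}-\epsilon_{it}W_{it}^{-1/2}|\le(1+C|\nu_{it}|)R_{it}.\qquad∎$$

The next lemma gives exponential bounds in spite of the heavy tails of the volatilities.

**Lemma 2.** *There are $\kappa_0,L_0>0$ with the following property. Fix $l_1$. Let $S$, $J$ and $l_1<\dots<l_{J+1}$ be $\mathcal G_{l_1-1}$-measurable, with $l_{j+1}-l_j\ge L_0$. If $A_j\in\mathcal G_{l_{j+1}-1}$ and $P(A_j\mid\mathcal G_{l_j-1})\le\kappa_0V_{S,l_j}$ for $j\le J$, then*

$$P\Big(\sum_j1_{A_j}\ge J/4\ \Big|\ \mathcal G_{l_1-1}\Big)\le e^{-J}V_{S,l_1}^{1/2}.$$

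*Proof.* Write $V=V_{S,l_j}$. For $t\ge l_{j+1}$, the Cauchy–Schwarz inequality and Lemma 1(b) give

$$\{E(1_{A_j}V_{S,t}^{1/2}\mid\mathcal G_{l_j-1})\}^2\le C\min(1,\kappa_0V)(1+\rho^{L_0}V)\le C(\kappa_0+\rho^{L_0})V.$$

Choose $\kappa_0,L_0$ so that the right side is at most $(2e)^{-8}V$. Since $V_{S,t}\ge1$, successive conditioning shows that any specified $\lceil J/4\rceil$ of the events all occur with conditional probability at most $(2e)^{-J}V_{S,l_1}^{1/2}$. There are at most $2^J$ such selections. ∎

**Lemma 3.** *For each $i$ and each $B\in\{B_2,B_4\}$, with probability at least $1-Ce^{-cn}$,*

$$\operatorname{av}_{t\in B}\langle b(u)-b(v),\Phi_{it}\rangle^2\ge c\|u-v\|^2\quad\text{for all }u,v\in\Omega.$$

*Proof.* We omit the subscript $i$. By Lemma 1(b), there is $M_1\ge1$ such that $P(W_t>M_1\mid\mathcal G_{l-1})\le\kappa_0W_l$ for all $t\ge l$. Fix $b=\{b(u)-b(v)\}/\|u-v\|$. Then $|b_j|\le C\varrho^j$ and $\|b\|\ge c_b$ for a constant $c_b>0$. Choose $J_0$ so that $\sum_{j>J_0}C\varrho^j\le c_b/(8M_1)$. We claim that

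$$P\Big(\max_{l\le t\le l+J_0}|\langle b,\Phi_t\rangle|\ge c\ \Big|\ \mathcal G_{l-1}\Big)\ge c\quad\text{on }\{W_l\le M_1\}. \tag{B.1}$$

Let $\tau>0$ be a small constant. Suppose first that $|b_j|<\tau^{J_0+1-j}$ for $1\le j\le J_0$. Then $\sum_{j\ge1}|b_j|\le c_b/(4M_1)$. Hence $|b_0|\ge3c_b/4$, and $|\langle b,\Phi_l\rangle|\ge c_b/(2M_1)$.

Otherwise, let $j\ge1$ be the first index with $|b_j|\ge\tau^{J_0+1-j}$. Then $|b_k|\le\tau|b_j|$ for $1\le k<j$. At $t=l+j$,

$$W_t\langle b,\Phi_t\rangle=b_j\varrho^j\sigma_l^2(\nu_l^2-x)+\sum_{1\le k<j}b_k\varrho^k\epsilon_{t-k}^2,$$

where $x$ is $\mathcal G_{l-1}$-measurable. The last sum is at most $\tau|b_j|W_t$ in absolute value. By (C5) and Markov's inequality, with conditional probability at least $1/(2M)$ we have both $|\nu_l^2-x|>1/M$ and $W_t\le CMM_1$. On this event, $|\langle b,\Phi_t\rangle|\ge|b_j|(c-\tau)$, where $c$ does not depend on $\tau$. Taking $\tau<c/2$ proves (B.1).

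Now place a grid in $B$ with constant spacing at least $\max(L_0,J_0+1)$. Apply Lemma 2 with $S=\{i\}$ and $A_j=\{W_{l_{j+1}}>M_1\}$. Except with probability $Ce^{-cn}$, at least half of the grid points have $W_l\le M_1$. Azuma's inequality for the indicators of the events in (B.1) then gives $\operatorname{av}_B\langle b,\Phi_t\rangle^2\ge c$, except with probability $Ce^{-cn}$.

Finally, the possible vectors $b$ form a totally bounded subset of $\ell^2$, and $\|\Phi_t\|\le1$. A union bound over a fixed finite net makes the result uniform. ∎

Put $\ell_n=1$ if $n^4/\log^{11}n<p<n^4$, and $\ell_n=\log n$ otherwise.

**Lemma 4.**

(a) *With probability $1-o(1)$,*
$$|d_j(u,v)-d(u,v)|\le d(u,v)/2+n^{-3/5}\quad\text{for all }u,v\in\mathcal N_1,\ j=1,2.$$

(b) *Let $\widehat\phi$ be an $\mathcal F_{4N}$-measurable choice from a fixed family of at most $e^h$ functions with values in $[0,1]$. If $1\le h\le cn$ with $c$ small enough, then for $t>5N$,*
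$$E\widehat\phi(Z_t)\le E\operatorname{av}_{l\in I}\widehat\phi(Z_l)+C\ell_n(h/n)^{1/2}.$$

*Proof.* (a) The lag $l$ covariance of $|u-v|(Z_t)$ is at most $C\min\{d(u,v),\rho_0^l\}$ in absolute value. Hence $v^2$ in (A.1) is at most $C\{d(u,v)\log n+n^{-1}\}$, and each inequality fails with probability at most $2\exp(-cn^{2/5}/\log^2n)$. Since $\log|\mathcal N_1|\le Cn^{1/4}$, a union bound applies.

(b) For each $\phi$ in the family,
$$P\{|\operatorname{av}_I\phi(Z_l)-E\phi(Z_0)|>x\}\le2\exp(-cnx^2/\ell_n^2).$$
When $\ell_n=\log n$, this follows from (A.1). When $\ell_n=1$, the Doob martingale of $\sum_I\phi(Z_l)$ has bounded increments by (C1), and Azuma's inequality applies. The expected maximum deviation over the family is therefore at most $C\ell_n(h/n)^{1/2}$.

Conditioning on the errors and using strong mixing gives
$$\big|E[1\{\widehat\phi=\phi\}\{\phi(Z_t)-E\phi(Z_0)\}]\big|\le C\rho_0^N.$$
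The sum of these bounds over the family is exponentially small. ∎

Put $c_1=\log(1/\varrho)/21$. Let $\mathcal E$ be the event on which the following hold:

- the conclusion of Lemma 3, for all $i$ and both blocks;
- the conclusion of Lemma 4(a);
- $W_{il}\le e^{c_1n}$ for all $i$ and all $l\in\{1,2N+1,5N+1\}$.

Then $P(\mathcal E^c)\le Cpe^{-cn}+o(1)=o(1)$.

Each residual series $e$ in Section 2.4 starts at one of these three times $l$, and differs from $\epsilon_i$ by at most $2M'$ from then on. If $W_{il}\le e^{c_1n}$ and $t\ge l+N$, it follows that

$$R_{it}\le\sum_{j=0}^{t-l}\varrho^{j/2}|e_{t-j}-\epsilon_{i,t-j}|+e^{-c_1n}\le C. \tag{B.2}$$

For $t=n+1$ we omit the term $j=0$, which enters neither $W_{n+1}$ nor $\Phi_{n+1}$.

### B.2 The grouping stages

**Lemma 5.** *Let $L$ be large enough, and let $l=\min B$. Suppose that $S,u,v$ are $\mathcal G_{l-1}$-measurable and*
$$|S|\sum_{t\in B}(\bar f_S-u)^2(Z_t)\le H_S(u,v)/256.$$
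*Then, given $\mathcal G_{l-1}$, the function $v$ wins the mean test with probability at most $Ce^{-cH_S(u,v)}V_{S,l}^{1/2}$.*

*Proof.* Write $H=H_S(u,v)$. We may assume $H\ge4L\ge8$. The number $J$ of intervals is then at least $H/(2L)$, and each has length at least $L$. At most $J/8$ of them have $|S|\sum(\bar f_S-u)^2(Z_t)>L/16$.

On any other interval, put $h=\sum w_t^2\ge L$. The voting statistic multiplied by $|S|^{1/2}$ is at least
$$h/2-(hL/16)^{1/2}+\sum w_t\xi_{S,t}\ge h/4+\sum w_t\xi_{S,t}.$$

The $\xi_{S,t}$ are martingale differences with conditional variances at most $CV_{S,t}$. Let $A_j$ be the event that $\sum w_t\xi_{S,t}\le-h/4$ on the $j$th interval, and let $l_j$ be the first point of that interval. Chebyshev's inequality and Lemma 1(b) give $P(A_j\mid\mathcal G_{l_j-1})\le CV_{S,l_j}/L$. So Lemma 2 applies when $L$ is large. If fewer than $J/4$ of the $A_j$ occur, then $u$ wins. ∎

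**Lemma 6.** *In Section 2.1, suppose that $D$ is nonrandom, and fix $\mathbf u^*\in\mathcal N^p$ with at most $G$ different entries. Let $\chi_i\ge0$ be random variables, $\mathcal E'$ an event and $\mu>0$ a constant. Suppose that*

$$P\{\mathcal E',\ \operatorname{av}_S\chi_i\le\mu D(u,v),\ v\text{ wins against }u\text{ on }S\}\le Ce^{-\mu n|S|D^2(u,v)} \tag{B.3}$$

*whenever $D(u,v)\ge\delta'$, $|S|=k(u,v)$ and $u_i^*=u$ on $S$. If $\mu\Lambda\ge2\log(n|\mathcal N|)$, then with probability at least $P(\mathcal E')-C/n$,*

$$\sum_iD^2(\widehat u_i,u_i^*)1\{D(\widehat u_i,u_i^*)\ge\delta'\}\le C\Big(\frac\Lambda n+\sum_i\chi_i^2+\frac pne^{-\mu n\delta'^2/4}\Big).$$

*Proof.* For a pair $(u,v)$, write $D=D(u,v)$ and $k=k(u,v)$. Call $S$ *clean* if $\operatorname{av}_S\chi_i\le\mu D$. Let $n_{uv}$ be the number of clean $k$-subsets of $\{i:u_i^*=u\}$ on which $v$ wins. There are at most $G|\mathcal N|$ relevant pairs, and $nkD^2\ge\Lambda$. By Markov's inequality, with the stated probability,

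$$n_{uv}\le\binom pke^{-\mu nkD^2/2}\quad\text{for all these pairs}.$$

Suppose that $u_i^*=u$ on $T$ and that $v$ beats $u$ on $T$. If $\operatorname{av}_T\chi_i>\mu D/4$, then $|T|D^2\le16\mu^{-2}\sum\chi_i^2$. Otherwise, at most a quarter of the $k$-subsets of $T$ fail to be clean. Hence

$$\frac14\Big(\frac{|T|}k\Big)^k\le\frac14\binom{|T|}k\le n_{uv}\le\Big(\frac{ep}k\Big)^ke^{-\mu nkD^2/2}.$$

This gives $|T|\le4ep\,e^{-\mu nD^2/2}$, and so $|T|D^2\le Cpn^{-1}e^{-\mu n\delta'^2/4}$. Thus $Q(\mathbf u^*)$ satisfies the asserted bound.

Now let $T=\{i:u_i^*=u,\ \widehat u_i=v\}$, where $D\ge\delta'$. If $|T|<k$, then $|T|D^2\le\Lambda/n$. Otherwise, one of $u,v$ beats the other on $T$, so
$$|T|D^2\le\max\{Q(\mathbf u^*),Q(\widehat{\mathbf u})\}=Q(\mathbf u^*).$$
At most $G^2$ of these sets are nonempty. ∎

**Proposition 1.** *With probability $1-o(1)$, the following holds. Each cell of Stage 1 and each cell of Stage 3 has a member, denoted by $j(i)$ and $j'(i)$ respectively for the cells containing $i$, such that*

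$$\sum_id^2(f_i,f_{j(i)})+\sum_i\|\vartheta_i-\vartheta_{j'(i)}\|^2\le C\Psi.$$

*Proof.* Note first that $\Lambda\le C\min(n^{1/4},K)$, so $\Lambda/n\le C\Psi$. Also,

$$p\delta^2\le C\Psi\quad\text{if }\delta>\Delta. \tag{B.4}$$

Indeed, either $\delta=n^{-1/2}$ and $n\Delta^2<1$, or $\delta=K^{-2}\ge n^{-1/2}$ and $p\delta^2=\omega^2\le1$. In the two verifications of (B.3) below, the constants do not depend on $\kappa$ or $C_1$ once $n$ is large.

*Stage 1.* Condition on the factors. Let $u_i^*$ be the point of $\mathcal N_1$ nearest to $f_i$. Take $S,u,v$ as in (B.3), and put $D=d_1(u,v)\ge\kappa\delta$, $k=|S|$ and $\phi_t=|u-v|(Z_t)$. We have
$$kD\le\Lambda/(n\kappa\delta)+D\le1+2M'.$$
Therefore $\min(k\phi_t^2,1)\ge ckD\phi_t$ whenever $\phi_t\ge D/2$. These times account for at least half of $\sum_{B_1}\phi_t=ND$, so $H_S(u,v)\ge cNkD^2$.

Moreover, $k\sum_{B_1}(\bar f_S-u)^2(Z_t)\le\kappa^2NkD^2$. For small $\kappa$, Lemma 5 now gives (B.3) with all $\chi_i=0$ and with $\mathcal E'$ the whole space.

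Define, for use in the next step,
$$\chi_i=d_1(\widehat u_i,u_i^*)1\{d_1(\widehat u_i,u_i^*)\ge\kappa\delta\}.$$
For $C_1$ large and $c_*$ small, Lemma 6 gives $\sum\chi_i^2\le C\Psi$ with probability $1-o(1)$. On $\mathcal E$, Lemma 4(a) gives

$$\max\{d(\widehat u_i,f_i),\,d_1(\widehat u_i,f_i),\,d_2(\widehat u_i,f_i)\}\le4\max(\chi_i,\kappa\delta). \tag{B.5}$$

In each cell, choose the member whose regression function is closest in $d$ to the label of the cell. Then $d(f_i,f_{j(i)})\le8\max(\chi_i,\kappa\delta)$. If $\delta>\Delta$, the first sum in the proposition is bounded by (B.4). If $\delta=\Delta$ and $\kappa<1/8$, then (C6) forces $d(f_i,f_{j(i)})=0$ whenever $\chi_i=0$. The sum is then at most $64\sum\chi_i^2$.

*Stage 3.* Let $u_i^*$ now be the point of $\mathcal N_3$ nearest to $\vartheta_i$. Take $S,u,v$ as in (B.3), with $D=\|u-v\|\ge\delta/8$ and $k=|S|$. Then $kD^2\le C$. We work on the $\mathcal G_0$-measurable event $\{\max_iW_{i1}\le e^{c_1n}\}$. For $t\in B_2$, the quantities $R_{it}$ associated with $\widetilde\epsilon_i$ are bounded and $\mathcal G_N$-measurable.

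Apart from a predictable term, $\Theta_t$ is a linear combination of the $\nu_{it}$ and $\nu_{it}^2$, $i\in S$, with predictable coefficients bounded by $CD$. By (C5), its conditional variance is at most $CkD^2$. Put
$$\theta_t=\tfrac12\sum_{i\in S}\langle b(u)-b(v),\Phi_{it}\rangle^2,\qquad \Theta_t^\circ=\Theta_t-E(\Theta_t\mid\mathcal G_{t-1})+\theta_t.$$
Then $E(\Theta_t^{\circ2}\mid\mathcal G_{t-1})\le CkD^2$. By (2.2), Lemma 1, (B.2) and (B.5), on $\mathcal E$,

$$\sum_{t\in B_2}|\Theta_t-\Theta_t^\circ|\le CD\sum_{t\in B_2}\sum_{i\in S}(\kappa\delta+R_{it})\le CND\sum_{i\in S}(\kappa\delta+\chi_i). \tag{B.6}$$

Since $e^{-\psi(x)}\le1-x+x^2$ for all real $x$,
$$E\exp\Big[\sum_{t\in B_2}\{-\psi(\lambda\Theta_t^\circ)+\lambda\theta_t-C\lambda^2kD^2\}\Big]\le1.$$
On $\mathcal E$, Lemma 3 gives $\sum_t\theta_t\ge4c_2NkD^2$ for a constant $c_2>0$. Choose $\lambda$ with $C\lambda\le c_2$. Then, on $\mathcal E$ and outside an event of probability at most $\exp(-\lambda c_2NkD^2)$,
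$$\sum_t\psi(\lambda\Theta_t^\circ)\ge2\lambda c_2NkD^2.$$

If $\operatorname{av}_S\chi_i\le\kappa D$ and $\kappa$ is small, the right side of (B.6) is at most $c_2NkD^2$. Since $\psi$ is 1-Lipschitz, $u$ then wins. This proves (B.3) with $\mathcal E'=\mathcal E$ and the $\chi_i$ from Stage 1.

Lemma 6 therefore bounds by $C\Psi$ the sum of the squared distances between labels and the $u_i^*$, taken over those distances which are at least $\delta/8$. Every other individual has $\vartheta_i$ within $\delta/4$ of its label. Choose the member closest to the label in each cell, and conclude as in Stage 1. ∎

### B.3 The pooling stages

Put $\bar\omega=\omega$ and $\pi_n=\ell_n\omega\log(1/\omega)$ in Case I. Put $\bar\omega=1$ and $\pi_n=0$ in Case II.

We write $\zeta\lesssim x$ if, for every $\eta'>0$, there is $C_{\eta'}$ such that
$$P(\zeta>C_{\eta'}x)\le\eta'+C\pi_n+o(1)$$
uniformly over $\mathcal P$. Here $C$ depends on neither $\eta'$ nor $\omega_0$. The number of cells is bounded, so we can treat them one at a time.

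*Step 1: the regression functions.* A cell $S$ of Stage 1 is $\mathcal G_N$-measurable. For $t>2N$, Lemma 1(b) gives

$$E\xi_{S,t}^2\le CEV_{S,t}\le C(1+p\rho^N)\le C. \tag{B.7}$$

Consider Case I, and let $f_S^*$ be the point of $\mathcal N_2$ nearest to $\bar f_S\in\mathcal M$. We have $|S|\sum_I(\bar f_S-f_S^*)^2(Z_t)\le K$ and $\log|\mathcal N_2|\le CK$. By Lemma 5 and (B.7), there is a constant $C_2$ such that $f_S^*$ wins against every $v$ with $H_S(f_S^*,v)\ge C_2K$, except with probability $Ce^{-K}$. In that event, the definition of $\widehat f_S$ implies $H_S(\widehat f_S,f_S^*)<C_2K$. Consequently,

$$E\operatorname{av}_{t\in I}\min\{|S|(\widehat f_S-f_S^*)^2(Z_t),1\}\le C\omega^2. \tag{B.8}$$

Put $e_t=|S|^{1/2}(\widehat f_S-\bar f_S)(Z_t)$. Replacing $\bar f_S$ by $f_S^*$ changes $e_t$ by at most $\omega$, so $E\operatorname{av}_I\min(e_t^2,1)\le C\omega^2$.

For $x\ge2\omega$, apply Lemma 4(b) to the functions
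$$1\{k^{1/2}|u-v|>x/2\},\qquad u,v\in\mathcal N_2,\ k\le p.$$
We can take $h=CK=Cn\omega^2$, which is admissible for small $\omega_0$. With (B.8), this gives

$$P(|e_t|>x)\le C(\omega^2/x^2+\ell_n\omega),\qquad t>5N. \tag{B.9}$$

*Step 2: the fitted values.* Let $z_t=|S|^{1/2}|\widehat y_{S,t}-\bar f_S(Z_t)|$. We claim that, in both cases,

$$E\operatorname{av}_Iz_t\le C\bar\omega,\qquad E\operatorname{av}_I\frac{z_t^2}{|S|}\le C\bar\omega^2,\qquad \sum_{t\in B_6}\varrho^{(n-t)/2}z_t\lesssim\bar\omega. \tag{B.10}$$

In Case II, $z_t\le|\xi_{S,t}|$, and (B.7) proves the claim.

In Case I, if $|\xi_{S,t}|\le1/\omega$, the first projection is onto an interval containing $\bar f_S(Z_t)$. Otherwise $z_t\le2|\xi_{S,t}|$. Since also $z_t^2/|S|\le4M'^2$, we obtain

$$z_t\le\min(|e_t|,2/\omega)+2\omega\xi_{S,t}^2,\qquad z_t^2/|S|\le C\{\min(e_t^2,1)+\omega^2\xi_{S,t}^2\}.$$

The first two bounds in (B.10) follow, because
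$$\min(|e|,2/\omega)\le\omega+(2/\omega)\min(e^2,1).$$

For the third, let $J=\lceil4\log(1/\omega)/\log(1/\varrho)\rceil$. The terms $\min(|e_t|,2/\omega)$ with $n-t>J$ contribute at most $C\omega$. By (B.9), the inequalities $|e_{n-j}|\le x\omega\varrho^{-j/4}$ hold for all $0\le j\le J$, except with probability $C(x^{-2}+\pi_n)$. The terms $2\omega\xi_{S,t}^2$ are handled by (B.7).

*Step 3: the GARCH parameters.* Put
$$F_t=1+\sum\frac{|f-f'|(Z_t)}{d(f,f')},$$
where the sum is over the pairs of different true regression functions with $d(f,f')>0$. This process depends only on the factors, and $EF_t\le C$. A mean minimises a sum of squares. Hence, on the event of Proposition 1,

$$\sum_i(f_i-\bar f_{S(i)})^2(Z_t)\le\sum_i(f_i-f_{j(i)})^2(Z_t)\le C\Psi F_t^2. \tag{B.11}$$

Let $T$ be an atom of the common refinement of the two estimated and the two true partitions. There are at most $G^4$ atoms, and they are $\mathcal G_{2N}$-measurable. Let $S$ be the cell of Stage 1 containing $T$.

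For the series $\widehat\epsilon_i$ on $B_4$, and for $\check\epsilon_i$ at time $n+1$, the bounds (B.2) and (B.11) give

$$R_{it}\le C(\Psi/|T|)^{1/2}\widetilde F_t+|S|^{-1/2}\widetilde z_t,\qquad i\in T. \tag{B.12}$$

Here a tilde denotes the weighted sum over lags which appears in (B.2). We have used $e^{-c_1n}\le(\Psi/p)^{1/2}$.

Let $\zeta_t=|T|^{-1/2}\sum_{i\in T}(\nu_{it}^2-1)$. By (C5), $E(\zeta_t^2\mid\mathcal G_{2N})\le M$ for $t\in B_4$. From (B.12),

$$|T|^{-1/2}\sum_{i\in T}(1+\nu_{it}^2)R_{it}\le C\Psi^{1/2}(2+|\zeta_t|)\widetilde F_t+2\widetilde z_t+|\zeta_t|\,|S|^{-1/2}\widetilde z_t. \tag{B.13}$$

The average of the right side over $B_4$ has expectation at most $C(\Psi^{1/2}+\bar\omega)$. For the first term, condition on $\mathcal G_{2N}$. For the second and third, use (B.10) and the Cauchy–Schwarz inequality.

Now fix a cell $S'$ of Stage 3, with estimate $\widehat\vartheta$. Let $\vartheta^\circ$ be the parameter of its chosen member. Put $D=\|\widehat\vartheta-\vartheta^\circ\|$ and $b=b(\widehat\vartheta)-b(\vartheta^\circ)$. With sums over $i\in S'$ and $t\in B_4$, least squares gives

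$$\sum_{i,t}\langle b,\Phi_t(\widehat\epsilon_i)\rangle^2\le2\sum_{i,t}\langle b,\Phi_t(\widehat\epsilon_i)\rangle\{U_t(\widehat\epsilon_i)-\langle b(\vartheta^\circ),\Phi_t(\widehat\epsilon_i)\rangle\}.$$

By Lemma 1, replacing $\widehat\epsilon_i$ by $\epsilon_i$ changes either side by at most $CD\sum_{i,t}(1+\nu_{it}^2)R_{it}$. Lemma 3 and (2.2) therefore imply

$$cN|S'|D\le\|\Gamma\|+N\sum_i\|\vartheta_i-\vartheta^\circ\|+\sum_{i,t}(1+\nu_{it}^2)R_{it},$$

where $\Gamma=\sum_{i,t}\Phi_{it}(\nu_{it}^2-1)\sigma_{it}^2/W_{it}$. Applying (C5) to each coordinate gives $E(\|\Gamma\|^2\mid\mathcal G_{2N})\le CN|S'|$.

Divide by $N|S'|^{1/2}$, and use Proposition 1, (B.13) and $n^{-1}\le\Psi$. We obtain $|S'|D^2\lesssim\Psi+\bar\omega^2$, and hence

$$\sum_i\|\widehat\vartheta_i-\vartheta_i\|^2\lesssim\Psi+\bar\omega^2. \tag{B.14}$$

### B.4 Completion of the proof

*The diagonal part.* We first show that $\operatorname{av}_{i\in T}W_{i,n+1}^2\lesssim1$ for each atom $T$. Restart (1.3) at time $2N+1$, with zero initial values and the same innovations. Let $W_i^\circ$ be the resulting value of $W_{n+1}$. It is independent of $\mathcal G_{2N}$, and $W_i^\circ\le W_{i,n+1}$ by monotonicity. So $E\operatorname{av}_TW_i^{\circ2}\le C$.

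The expected difference between the two variance processes satisfies the recursion in the proof of Lemma 1(b), without its constant term. Thus $E(W_{i,n+1}-W_i^\circ)\le Ce^{-cn}$. All $p$ differences are then at most one with probability $1-o(1)$, which proves the assertion.

By Lemma 1,
$$|\widehat\sigma_i^2-\sigma_{i,n+1}^2|\le CW_{i,n+1}(R_{i,n+1}+\|\widehat\vartheta_i-\vartheta_i\|).$$
Both $\|\widehat\vartheta_i-\vartheta_i\|$ and the bound (B.12) are constant on atoms. Summing over atoms and using (B.10) and (B.14), we get

$$\|\widehat\Sigma_0-\Sigma_0\|_F^2\lesssim\Psi+\bar\omega^2. \tag{B.15}$$

*The loadings in Case I.* Let $g(x)=b_0+b^T\{x-E(X_{n+1}\mid X_n)\}$ have $\mathcal F_n$-measurable coefficients. Then
$$E\{g^2(X_{n+1})\mid\mathcal F_n\}\ge b_0^2+\|b\|^2/M,\qquad |g(X_{n+1})|\le|b_0|+2M\|b\|.$$
The Paley–Zygmund inequality gives $P\{|g(X_{n+1})|\ge c\|b\|\mid\mathcal F_n\}\ge c$.

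Apply this first to $|S|^{1/2}(\widehat f_S-\bar f_S)(X_n,\cdot)$. By (B.9) with $t=n+1$, the norm of its slope is $\lesssim\omega$. Apply it next to $(f_i-f_{j(i)})(X_n,\cdot)$. The norm of this slope is at most $Cd(f_i,f_{j(i)})E(F_{n+1}\mid\mathcal F_n)$. Arguing as in (B.11), we find

$$\|\widehat{\mathbf A}-\mathbf A\|_F^2\lesssim\Psi. \tag{B.16}$$

*The factor covariance.* Let $\varepsilon=n^{-2/(4+q)}$, so that $\log|\mathcal N_x|\le Cn\varepsilon^2$. Consider one of the regressions in Section 2.3. Its errors $\zeta_t$ are bounded martingale differences. Let $g^*$ be the net point nearest to the regression function, let $\widehat g$ be the fit, and put $\phi_t(g)=(g-g^*)(X_{t-1})$. Least squares gives

$$\tfrac12\sum_I\phi_t^2(\widehat g)\le4n\varepsilon^2+\max_{g\in\mathcal N_x}\sum_I\{4\zeta_t\phi_t(g)-\tfrac12\phi_t^2(g)\}.$$

By Hoeffding's lemma, the exponential of a small constant times each sum on the right has expectation at most one. The expected maximum is therefore at most $C\log|\mathcal N_x|$, and $E\operatorname{av}_I\phi_t^2(\widehat g)\le C\varepsilon^2$. Lemma 4(b) now gives
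$$P\{|\widehat g-g^*|(X_n)>x\varepsilon\}\le Cx^{-2}+o(1).$$
Removing negative eigenvalues does not increase the Frobenius error, so

$$\|\widehat\Sigma_x-\Sigma_x(X_n)\|_F^2\lesssim n^{-4/(4+q)}. \tag{B.17}$$

*The covariance matrix.* We use the standard decomposition for factor models, as in Fan et al. (2008). By (1.4), the matrices $\Sigma^{-1/2}$ and $\Sigma^{-1/2}\mathbf A$ have bounded operator norms. In Case I, put $\Xi=\widehat{\mathbf A}-\mathbf A$. Then

$$\widehat\Sigma-\Sigma=\mathbf A\{\widehat\Sigma_x-\Sigma_x(X_n)\}\mathbf A^T+\Xi\widehat\Sigma_x\mathbf A^T+\mathbf A\widehat\Sigma_x\Xi^T+\Xi\widehat\Sigma_x\Xi^T+(\widehat\Sigma_0-\Sigma_0).$$

Since $\widehat\Sigma_x$ is bounded and $\Psi\le1$, the bounds (B.15)–(B.17) give

$$p\|\widehat\Sigma-\Sigma\|_\Sigma^2\lesssim\Psi+\bar\omega^2+n^{-4/(4+q)}.$$

In Case II, the matrix $\Sigma^{-1/2}\mathbf A\Sigma_x(X_n)\mathbf A^T\Sigma^{-1/2}$ has rank at most $q$ and eigenvalues in $[0,1]$. As $\bar\omega=1$, the same bound follows from (B.15). In both cases, $\bar\omega^2\le\Psi/\omega_0^2$.

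It remains to control $\pi_n$ in Case I, where $p<n^4$. If $p\le n^4/\log^{11}n$, then $\omega\le(\log n)^{-11/10}$ and $\pi_n=o(1)$. Otherwise $\ell_n=1$, and $C\pi_n\le C\omega_0\log(1/\omega_0)<\eta/3$ for small $\omega_0$. If $p=o(n^4)$ or $p\ge n^4$, then $\pi_n\to0$ for any fixed admissible $\omega_0$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

We use Assouad's method (see Tsybakov, 2009), with some conditioning because the target is random.

Give all individuals the GARCH parameter in the statement, independent standard normal innovations, and the index $(1,0,\dots,0)^T$. We also reveal all errors at times $t\le0$ to the estimator. Under each candidate model, $\Sigma$ is then a function of the data.

Suppose two models have the same factor law, and their regression functions differ by $r_{it}$ at $Z_t$, with $|r_{it}|\le1$. The coefficients $g_j$ are nonnegative. By the triangle inequality, the volatilities which the two models assign to the same data satisfy

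$$|\sigma_{it}-\sigma'_{it}|^2\le\sum_{j=1}^{t-1}g_jr_{i,t-j}^2. \tag{C.1}$$

Both volatilities are bounded below, so their ratio is bounded above and below. The chain rule for the conditional Gaussian laws now bounds the Kullback–Leibler divergence, given the factors, by

$$C\sum_i\sum_{t=1}^nr_{it}^2. \tag{C.2}$$

We also use the following observation. Let two laws $P,P'$ have total variation distance at most $1/8$. Let $v,v'$ be the corresponding variances of a fixed portfolio, and suppose

$$P\{|v-v'|\ge x(v+v')\}\ge3/4. \tag{C.3}$$

On this event, no number has relative error less than $x$ for both $v$ and $v'$. The probability of $\{\mathcal R\ge x\}$, averaged over the two laws, is therefore at least $5/16$.

Take a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$, $\int\varphi=0$, and $|\varphi|=1$ on a set of measure at least $1-1/(4q)$. For $k\in\{1,q\}$, divide $[-1,1]^k$ into cubes of side $h$ with lower corners $x^{(j)}$. Put

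$$\varphi_\tau(x)=\varepsilon\sum_j\tau_j\prod_{l=1}^k\varphi\{(x_l-x_l^{(j)})/h\},\qquad\varepsilon=c_3h^2,$$

where $c_3$ is small and the $\tau_j\in\{0,1\}$ are independent fair bits. Call $x$ *regular* if the product for its cube is $\pm1$. Regular points have uniform measure at least $3/4$.

*The first term.* Let the $X_t$ be independent and uniform on $[-1,1]^q$. Take $k=1$ and $1/h=\lceil\max(K,p^{1/4})\rceil$. Give $p_1=\lfloor p/2\rfloor$ individuals the regression function $x_1'$, and the other $p_2$ the function $x_1'\varphi_\tau(x_1)$. The distance between these functions is at least $1/4$, so all these models belong to $\mathcal P$.

Condition on $X_n$, with regular first coordinate, and on all bits except that of the interval containing this coordinate. By (C.2), the two remaining laws have divergence at most $Cpn\varepsilon^2h\le Cc_3^2$. For small $c_3$, Pinsker's inequality makes their total variation distance at most $1/8$.

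Let $\mathbf w$ have entries $1/p_1$ on the first group and $p_2^{-1/2}$ on the second. Its two factor variances are $1/3$ and $(1\pm\varepsilon p_2^{1/2})^2/3$. With probability at least $3/4$, its two idiosyncratic variances are bounded by a constant and, by (C.1), differ by at most $C\varepsilon$. For large $p$, (C.3) therefore holds with
$$x=c\varepsilon p^{1/2}\ge c\min(\omega,1).$$
Averaging over $X_n$ and $\tau$ shows that $\mathcal R\ge c\min(\omega,1)$ with probability at least $15/64$.

*The second term.* Give all individuals the regression function $x_1'$. Take $k=q$ and $1/h=\lceil n^{1/(4+q)}\rceil$. Let the factors have transition density

$$2^{-q}\{1+\varphi_\tau(x)(x_1'^2-1/3)\}$$

on $[-1,1]^q$. The uniform law is stationary, because $\int\varphi_\tau=0$. The density is at least $(1-\varepsilon)2^{-q}$, which gives both parts of (C1) for large $n$. The only nonconstant conditional moment in (C2) is
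$$E(X_{t,1}^2\mid X_{t-1}=x)=1/3+4\varphi_\tau(x)/45.$$
So these models belong to $\mathcal P$.

The law of the data is at least $1-\varepsilon$ times the law obtained by drawing $X_n$ uniformly and independently of the past. Under the latter law, condition on a regular $X_n$ and on the bits of all other cubes. The two remaining laws have divergence at most $Cn\varepsilon^2h^q\le Cc_3^2$. The two variances of the equally weighted portfolio differ by $4\varepsilon/45$, so (C.3) holds with $x=c\varepsilon$. Hence $\mathcal R\ge cn^{-2/(4+q)}$ with average probability at least $15(1-\varepsilon)/64\ge1/8$.

These two constructions prove the second inequality of the theorem. By (3.1), they also give the first two terms of $r(C^*)$.

*The third term.* Let the factors again be independent and uniform. Put $\delta_0=\max(\Delta,n^{-1/2})$ and $f_i\equiv\tau_i\delta_0$, with independent fair bits $\tau_i$. Then $\Sigma=\Sigma_0$, and the individuals are independent.

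Let $P_0,P_1$ be the two laws of the data of one individual, and let $v_0,v_1$ be the corresponding conditional variances at time $n+1$. Under $P_0$, the difference $v_0-v_1$ equals $2\delta_0\alpha_1\sigma_n\nu_n$ plus a quantity determined before time $n$. Since $\nu_n$ has a bounded density, the event
$$A=\{|v_0-v_1|\ge c\delta_0(v_0+v_1)\}$$
has $P_0$-probability at least $3/4$ for small $c$.

By (C.2), the positive part of $\log(dP_0/dP_1)$ has $P_0$-expectation at most $Cn\delta_0^2+1$. By Markov's inequality, the log-likelihood ratio is at most four times this bound with probability at least $3/4$. Since $n\delta_0^2\le1+n\Delta^2$, it follows that

$$\pi:=\tfrac12\int_A\min(dP_0,dP_1)\ge ce^{-C^*n\Delta^2}.$$

Say that individual $i$ is *missed* if $|\widetilde\Sigma_{ii}/\sigma_{i,n+1}^2-1|\ge c\delta_0$. Given the data, the bits are independent. When $A$ holds for individual $i$, at least one value of $\tau_i$ results in a miss. Its conditional probability of a miss is thus at least $1_A$ times the smaller posterior probability of its bit.

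These lower bounds are independent across individuals and have mean $\pi$. The number of misses therefore stochastically dominates a binomial variable with parameters $p$ and $\pi$, whose median is at least $\lfloor p\pi\rfloor$.

If $p\pi\ge1$, then with probability at least $1/2$,
$$\|\widetilde\Sigma-\Sigma\|_\Sigma^2\ge c\delta_0^2\pi\ge cn^{-1}e^{-C^*n\Delta^2}.$$
If $p\pi<1$, the third term is at most $C/(pn)$ and is covered by the first construction. Choosing the construction which corresponds to the largest of the three terms completes the proof. ∎
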